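# Forward-Reflected-Backward Algorithm without 2-Uniform Convexity: the Threshold p = 4 for Bounded Steps with Bounded Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Denisov and Semenov proved convergence of an adaptive forward-reflected-backward algorithm in a class of 2-uniformly convex Banach spaces and suggested that uniform convexity should suffice. We show that their algorithm can cycle in every uniformly convex and uniformly smooth space that is not 2-uniformly convex. We then allow any bounded positive steps $\lambda_n$ with bounded ratios $\lambda_{n+1}/\lambda_n$. For $p>2$ and sufficiently large $d$, such steps give convergence to a solution of every solvable monotone Lipschitz variational inequality in $\ell_p^d$ if and only if $\sum\lambda_n^2=\infty$ and $\sum\lambda_n^{p/(p-2)}<\infty$. Thus the steps $(n+1)^{-1/2}$ work for $2<p<4$. For $p\ge4$ and any prescribed upper bound on the steps, one problem and one starting point defeat all step sequences with bounded ratios, however they are chosen.

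**Keywords**

Variational inequality, monotone operator, forward-reflected-backward algorithm, uniformly convex Banach space, step size, counterexample

## 1. Introduction

Variational inequalities provide a common language for convex minimization, saddle point problems and obstacle problems [1]. For monotone Lipschitz operators, the classical methods are those of Korpelevich [2] and Popov [3] and the mirror-prox method of Nemirovski [4]. The forward-reflected-backward algorithm of Malitsky and Tam [5] uses one operator value and one projection per iteration. In a Banach space with normalized duality mapping $J$ and Alber generalized projection $\Pi_C$ [6], it reads

$$x_{n+1}=\Pi_CJ^{-1}\big(Jx_n-\lambda_nAx_n-\lambda_{n-1}(Ax_n-Ax_{n-1})\big).\tag{1}$$

Denisov and Semenov [7] proved weak convergence of (1) with adaptive non-increasing steps in 2-uniformly convex, uniformly smooth spaces where $J$ is sequentially weakly continuous. Later work gave estimates of the gap function [8], Bregman versions [9] and linear rates under stronger monotonicity [10]. These results also rely on a quadratic lower bound for the Bregman distance. In Hilbert space, the bound $1/(2L)$ on a constant step is sharp for monotone inclusions with Lipschitz constant $L$ [11].

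The spaces $L_p$ with $p>2$ have no such quadratic bound, even in dimension two. In the conclusions of [7], the authors expect similar results for pseudo-monotone, sequentially weakly continuous Lipschitz operators in spaces that are only uniformly convex and uniformly smooth.

In this paper, we examine how much of that expectation holds. For the step rule of [7], 2-uniform convexity is necessary (Theorem 1). The main question is whether other steps repair the algorithm. We answer it in $\ell_p^d$, with $p>2$ and $d$ sufficiently large, for bounded steps with bounded ratios $\lambda_{n+1}/\lambda_n$. The algorithm converges to a solution on all solvable monotone Lipschitz problems exactly when

$$\sum_n\lambda_n^2=\infty,\qquad\sum_n\lambda_n^{p/(p-2)}<\infty.\tag{2}$$

These conditions are compatible only for $p<4$. Sufficiency (Theorem 2) extends to pseudo-monotone operators. Necessity (Theorem 3) is proved on a problem that depends on the steps only through their upper bound. It therefore also applies to steps computed from the iterates, or from complete knowledge of the operator. On this problem the algorithm of [7] diverges exponentially.

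Several ingredients have precedents. The condition $\sum\lambda_n^2=\infty$, and its connection with plane rotations, are known from the proximal point method [12]. Young's inequality is a standard substitute for strong convexity in $\ell_p$ geometry; see [13] for minimization and [14] for a method of extra-gradient type. In our example a numerical oscillation causes a slow drift, much as in gradient descent at the edge of stability [15]. The main new ingredient is an invariant half-plane (Lemma 5), which prevents the steps from being tuned to suppress the oscillation.

## 2. Preliminaries

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space. Then $J:E\to E^*$ is a norm-preserving homeomorphism. The Alber functional

$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2\ge(\|x\|-\|y\|)^2$$

satisfies

$$\phi(x,y)-\phi(x,z)-\phi(z,y)=2\langle Jz-Jy,x-z\rangle.\tag{3}$$

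The space $E$ is *$p$-uniformly convex* if, for some $c>0$, all unit vectors satisfy $1-\|(x+y)/2\|\ge c\|x-y\|^p$. It is *2-uniformly smooth* exactly when $E^*$ is 2-uniformly convex. For $p\ge2$, every $L_p$-space has both properties [16].

**Lemma 1.** Let $E$ be $p$-uniformly convex, $p>2$. There is $\nu>0$ such that

$$\|x-y\|^p\le\nu M^{p-2}\phi(x,y)\quad\text{whenever }\|x\|,\|y\|\le M.$$

**Proof.** By Xu's inequality [16], for some $c>0$,

$$c\|x-y\|^p\le\|x\|^p-\|y\|^p-p\|y\|^{p-2}\langle Jy,x-y\rangle.$$

Put $s=\|x\|$, $t=\|y\|$ and $g=st-\langle Jy,x\rangle\ge0$. The right side equals $s^p-t^p-pt^{p-1}(s-t)+pt^{p-2}g$. This is at most $\frac{p(p-1)}2M^{p-2}\big((s-t)^2+2g\big)$, and $(s-t)^2+2g=\phi(x,y)$. ■

The next statement is the inequality from [17] used in [7, Lemma 2], applied in $E^*$.

**Lemma 2 ([17]).** If $E$ is 2-uniformly smooth, there is $\mu\ge1$ such that $\|Jx-Jy\|_*^2\le\mu\phi(x,y)$ for all $x,y\in E$.

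**Remark 1.** Since $\phi(x,y)+\phi(y,x)=2\langle Jx-Jy,x-y\rangle$, Lemma 2 gives $\|Jx-Jy\|_*\le\mu\|x-y\|$.

For a non-empty closed convex set $C$, the point $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$.

**Lemma 3 ([6]).** A point $z\in C$ equals $\Pi_Cx$ if and only if $\langle Jz-Jx,y-z\rangle\ge0$ for all $y\in C$.

## 3. Algorithm

We study the problem

$$\text{find }x\in C:\quad\langle Ax,y-x\rangle\ge0\quad\forall y\in C,$$

with solution set $S$, under the following assumptions:

- $C\subseteq E$ is closed and convex, and $S\ne\varnothing$;
- $A:E\to E^*$ is Lipschitz continuous with constant $L$;
- $A$ is pseudo-monotone: for all $x,y\in E$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

Monotone operators are pseudo-monotone. We use Minty's lemma [1]: for continuous $A$, a point $z\in C$ with $\langle Ay,y-z\rangle\ge0$ for all $y\in C$ belongs to $S$.

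**Algorithm 1.** Choose $x_0,x_1\in E$ and $\lambda_0>0$. For $n=1,2,\dots$, choose $\lambda_n>0$ and compute $x_{n+1}$ by (1).

The rule of [7] has parameters $\lambda_0,\lambda_1,\tau>0$ and sets

$$\lambda_{n+1}=\min\left\{\lambda_n,\ \tau\frac{\|x_{n+1}-x_n\|}{\|Ax_{n+1}-Ax_n\|_*}\right\},\qquad n\ge1,\tag{4}$$

where the quotient is read as $+\infty$ if its denominator vanishes. For $n\ge1$, these steps lie between $\min\{\lambda_1,\tau/L\}$ and $\lambda_1$.

We call a positive sequence $(\lambda_n)$ *regular* if it is bounded and $\sup_n\lambda_{n+1}/\lambda_n<\infty$. All non-increasing positive sequences are regular, as are all sequences in a compact subinterval of $(0,\infty)$.

**Theorem 1.** Suppose that $E$ is not 2-uniformly convex. For any $\lambda_0,\lambda_1,\tau>0$ there are a segment $C$, a continuous affine monotone operator of rank one, and a point $x_0=x_1$ such that Algorithm 1 with rule (4) alternates between the endpoints of $C$, while the only solution is the midpoint.

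**Proof.** Suppose that $\langle Jx-Jy,x-y\rangle\ge\frac\tau2\|x-y\|^2$ for all $x,y$. Integration along segments gives $\phi(x,y)\ge\frac\tau2\|x-y\|^2$. For unit vectors $x,y$ with midpoint $m$, we get

$$4(1-\|m\|)\ge2(1-\|m\|^2)=\phi(x,m)+\phi(y,m)\ge\tfrac\tau4\|x-y\|^2,$$

contrary to the assumption on $E$. Hence there are points $y_\pm=z\pm e$, $e\ne0$, with

$$\langle Jy_+-Jy_-,e\rangle\le\tau\|e\|^2.$$

Set

$$C=[y_-,y_+],\qquad Ax=\frac{\tau\langle Je,x-z\rangle}{\lambda_1\|e\|^2}Je.$$

Then $S=\{z\}$ and $\lambda_1Ay_\pm=\pm\tau Je$. Also $L=\tau/\lambda_1$, so (4) gives $\lambda_n=\lambda_1$ for $n\ge1$. By Lemma 3,

$$\Pi_CJ^{-1}(Jy_\pm\mp j\tau Je)=y_\mp\qquad(j\ge1).$$

Start from $x_0=x_1=y_+$. Apply this identity with $j=1$ at the first iteration and $j=3$ at all later ones. ■

## 4. Main inequalities

The first inequality adapts [7, Lemma 4]. Without 2-uniform convexity, it acquires an error term. For $z\in S$ and iterates of Algorithm 1, put

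$$\phi_n=\phi(x_n,x_{n-1}),\qquad c_n=2\lambda_{n-1}\langle Ax_n-Ax_{n-1},z-x_n\rangle,$$

$$a_n=\phi(z,x_n)+c_n+\tfrac14\phi_n,\qquad M_n=\max\{1,\|z\|,\|x_0\|,\dots,\|x_n\|\}.$$

**Lemma 4.** Let $E$ be $p$-uniformly convex, $p>2$. There is $D>0$, depending only on $p,\nu,L$, such that

$$a_{n+1}\le a_n-\tfrac12\phi_{n+1}+2DM_{n+1}^2\lambda_{n-1}^{p/(p-2)},\qquad n\ge1.$$

**Proof.** Lemma 1 and Young's inequality with exponents $p/2$ and $p/(p-2)$ give

$$L\lambda\|x-y\|^2\le\tfrac14\phi(x,y)+DM^2\lambda^{p/(p-2)}\tag{5}$$

for $\lambda>0$ and $\|x\|,\|y\|\le M$. By Lemma 3 and (3),

$$\phi(z,x_{n+1})\le\phi(z,x_n)-\phi_{n+1}+2\langle\lambda_nAx_n+\lambda_{n-1}(Ax_n-Ax_{n-1}),z-x_{n+1}\rangle.$$

Pseudo-monotonicity gives $\langle Ax_{n+1},z-x_{n+1}\rangle\le0$. The last term is therefore at most

$$-c_{n+1}+c_n+L\lambda_{n-1}\big(\|x_n-x_{n-1}\|^2+\|x_{n+1}-x_n\|^2\big).$$

Apply (5) to both squares and add $\frac14\phi_{n+1}$ to both sides. ■

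The second inequality will bound an oscillation from below. For $\zeta\in\mathbb C$, put $f(\zeta)=\operatorname{Re}\zeta-\operatorname{Im}\zeta$. Thus $f(1)=1$, $f(i)=-1$ and $|f(\zeta)|\le\sqrt2|\zeta|$.

**Lemma 5.** For every $\alpha\in(0,1)$ there are $b\in(0,1)$ and $\delta>0$ with the following property. Let $\theta\ge0$, let $\zeta,\eta,\eta'\in\mathbb C$ satisfy $f(\zeta)\ge b$ and $|\eta|,|\eta'|\le\delta$, and put $r=\zeta-\theta(i+\eta)$. Then $|r|\ge(1+\theta)/4$, and

$$\zeta'=1+\frac{\theta(i+\eta)}r-\theta|r|^{\alpha-1}(i+\eta')$$

satisfies $f(\zeta')\ge b$.

**Proof.** Take $b=1/2$ if $\alpha\ge1/2$, and $b=2/5$ otherwise. The function

$$g(\rho)=(\sqrt2-b/\rho)_+(\sqrt2-\rho^\alpha)_+$$

is continuous and has compact support in $(0,\infty)$. We claim that $\max g<1-b$. Only points where both factors are positive need to be checked.

Let $\alpha\ge1/2$. For $\rho<1$,

$$g(\rho)<\Big(\sqrt2-\frac1{2\rho}\Big)(\sqrt2-\rho)=\frac52-\sqrt2\rho-\frac1{\sqrt2\rho}\le\frac12.$$

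For $1\le\rho\le2$, we have $g(\rho)\le(\sqrt2-\frac14)(\sqrt2-1)<\frac12$. For $\rho\ge2$, we have $g(\rho)=0$.

Let $\alpha<1/2$. For $\rho\ge1$, we have $g(\rho)\le2-\sqrt2<\frac35$. For $\rho<1$, the inequality of arithmetic and geometric means gives

$$\frac b\rho+\rho^\alpha\ge\frac2{5\rho}+\frac{\sqrt\rho}2+\frac{\sqrt\rho}2\ge3\cdot10^{-1/3}>\frac43.$$

Hence $g(\rho)\le(\sqrt2-\frac23)^2<\frac35$, and the claim follows.

Now let $\delta\le1/10$ and $\rho=|r|$. Then

$$\sqrt2\rho\ge f(r)\ge b+(1-\sqrt2\delta)\theta.$$

This gives $\rho\ge(1+\theta)/4$. It also shows that $t=(1-\sqrt2\delta)\theta/\rho$ lies in $[0,\sqrt2-b/\rho]$. With $\beta=\sqrt2(1+\delta)/(1-\sqrt2\delta)$, we obtain

$$f(\zeta')\ge1-t\beta+t\rho^\alpha\ge1-\max g-\sqrt2(\beta-\sqrt2).$$

For sufficiently small $\delta$, the right side exceeds $b$. ■

## 5. Convergence

We first show that (2) is sufficient. Regularity of the steps is not needed here.

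**Theorem 2.** Let $E$ be $p$-uniformly convex, $p>2$, and 2-uniformly smooth. Under the assumptions of Section 3, let $A$ be monotone or sequentially weakly continuous, and let the steps satisfy (2). Then the sequence generated by Algorithm 1 is bounded and has a subsequence converging weakly to a point of $S$. If $E$ is finite-dimensional or $C$ is compact, the whole sequence converges in norm to that point.

**Proof.** Fix $z\in S$. We have $|c_n|\le8L\lambda_{n-1}M_n^2$. Choose $m\ge1$ such that

$$8L\lambda_{n-1}+2D\sum_{j\ge m-1}\lambda_j^{p/(p-2)}\le\frac14\qquad(n\ge m).$$

Summing the inequality of Lemma 4, we get $\phi(z,x_n)\le|a_m|+M_n^2/4$ for $n\ge m$. Hence

$$\|x_n\|\le\|z\|+\sqrt{|a_m|}+M_n/2,$$

and so $M_n\le\max\{M_m,\,2\|z\|+2\sqrt{|a_m|}\}$.

Thus $(x_n)$ is bounded, $c_n\to0$, and $(a_n)$ is bounded below. The errors in Lemma 4 are summable, so $(a_n)$ converges and $\sum\phi_n<\infty$. Consequently $\phi(z,x_n)$ converges for every $z\in S$. By Lemma 1, $\|x_{n+1}-x_n\|\to0$.

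Put

$$e_n=\lambda_n^{-1}\big(Jx_{n+1}-Jx_n+\lambda_{n-1}(Ax_n-Ax_{n-1})\big).$$

By Lemma 2,

$$\lambda_n^2\|e_n\|_*^2\le2\mu\phi_{n+1}+2L^2\lambda_{n-1}^2\|x_n-x_{n-1}\|^2.$$

The right side is summable by (5). Since $\sum\lambda_n^2=\infty$, there are indices $n_k\to\infty$ with $e_{n_k}\to0$. We may assume that $y_k=x_{n_k+1}$ converges weakly to some $\bar z\in C$. Lemma 3 gives $\langle Ax_n+e_n,y-x_{n+1}\rangle\ge0$ for $y\in C$. Therefore

$$\liminf_k\langle Ay_k,y-y_k\rangle\ge0\quad\forall y\in C.\tag{6}$$

If $A$ is monotone, (6) implies $\langle Ay,y-\bar z\rangle\ge0$ on $C$, and $\bar z\in S$.

If $A$ is sequentially weakly continuous, we follow the perturbation argument of [18]. The case $A\bar z=0$ is immediate. Otherwise choose $e\in E$ with $\langle A\bar z,e\rangle>0$. For $y\in C$ and $t>0$, (6) gives $\langle Ay_k,y+te-y_k\rangle>0$ for large $k$. By pseudo-monotonicity, $\langle A(y+te),y+te-y_k\rangle\ge0$. Letting $k\to\infty$ and then $t\to0$, we again obtain $\bar z\in S$ from Minty's lemma.

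If $E$ is finite-dimensional or $C$ is compact, then $y_k\to\bar z$ in norm. The limit of $\phi(\bar z,x_n)$ is therefore zero, and Lemma 1 gives $x_n\to\bar z$. ■

## 6. Divergence

We now come to the main result.

**Theorem 3.** For every $p>2$ there is an integer $d(p)$ with the following property. Let $E$ be an $L_p$-space of finite or infinite dimension at least $d(p)$, let $C=E$, and let $\Lambda>0$. There are a monotone Lipschitz operator $A$ with $S\neq\varnothing$ and a point $x_0=x_1$ such that, for every sequence of steps in $(0,\Lambda]$, the iterates of Algorithm 1 lie in a finite-dimensional subspace and satisfy the following.

(i) If the steps are regular, there is $c>0$, depending on them, such that for all $n\ge1$,

$$\operatorname{dist}(x_{n+1},S)\ge c\lambda_n^{1/(p-2)}\|x_{n+1}\|,\qquad\|x_{n+1}\|\ge\prod_{j=1}^{n-1}\big(1+c\lambda_j^{p/(p-2)}\big).$$

(ii) If $\sum\lambda_n^2<\infty$, then $\inf_n\operatorname{dist}(x_n,S)>0$.

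The iterates will be described by three coordinates. A complex coordinate $u$ oscillates in directions where the norm lacks quadratic convexity. This oscillation drives a real coordinate $h$ upward, which gives (i). A second complex coordinate $v$ rotates and is damped only at a rate of order $\lambda_n^2$, which gives (ii).

**Proof.** *Step 1. The space and the operator.* Put $q=p/(p-1)$, $\alpha=q-1\in(0,1)$ and $[t]^\alpha=|t|^\alpha\operatorname{sgn}t$. Note that $\alpha/(1-\alpha)=1/(p-2)$. Take $b,\delta$ from Lemma 5 and fix $\varepsilon\in(0,1/3)$ with $(1+\varepsilon)^3\le1+\delta$.

Let $\Omega_1$ be the set of $k$-th roots of unity, and put

$$F(u)=\frac1k\sum_{\omega\in\Omega_1}[\operatorname{Re}(\bar u\omega)]^\alpha\omega,\qquad\gamma=\frac1{2\pi}\int_0^{2\pi}[\cos t]^\alpha e^{it}\,dt\in(0,1).$$

For $|u|=1$, the number $\bar uF(u)$ is a Riemann sum for $\gamma$, and these sums converge uniformly in $u$ as $k\to\infty$. By homogeneity, we can fix $k\ge3$ such that

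$$\big|F(u)-\gamma|u|^{\alpha-1}u\big|\le\varepsilon\gamma|u|^\alpha\qquad(u\neq0).\tag{7}$$

Set $d(p)=k+3$. Let $\Omega_2$ be a disjoint copy of the cube roots of unity, and give each of $\Omega_1,\Omega_2$ its uniform probability measure. Until Step 7, $E$ is the real space $L_p(\Omega_1\sqcup\Omega_2)$, which is isometric to $\ell_p^{d(p)}$.

Regard $\mathbb C\times\mathbb R\times\mathbb C$ as Euclidean $\mathbb R^5$, and define

$$Tx=(U,H,V)=\Big(\int_{\Omega_1}x(\omega)\omega,\ \int_{\Omega_2}x(\omega),\ \int_{\Omega_2}x(\omega)\omega\Big).$$

Each component has modulus at most $\|x\|$. The function $T^*(u,h,v)$ equals $\operatorname{Re}(\bar u\omega)$ on $\Omega_1$ and $h+\operatorname{Re}(\bar v\omega)$ on $\Omega_2$. In particular, $T^*$ is injective. Our operator is

$$A=T^*BT,\qquad B(U,H,V)=\big((i+\varepsilon)U,\ -\varepsilon G,\ iV\big),\qquad G=\sqrt{|U|^2+H^2}-H.$$

The function $G$ is non-negative and 2-Lipschitz. Hence $B$ is 2-Lipschitz, $A$ is 6-Lipschitz, and both vanish at zero.

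Where $R=\sqrt{|U|^2+H^2}>0$, the quadratic form of the derivative of $B$ in the direction $(U',H',V')$ is

$$\varepsilon\Big(|U'|^2-\frac{\operatorname{Re}(\bar UU')}RH'+\Big(1-\frac HR\Big)H'^2\Big).$$

It is non-negative because $|U|^2/R^2\le2(1-H/R)$. Integrating along segments that avoid $\{R=0\}$ and using continuity, we see that $B$ is monotone. So is $A$, and

$$S=\{x:\ U=0,\ V=0,\ H\ge0\}.$$

Put $K=576/(\varepsilon\gamma^2)$. Multiplying $A$ by a positive number has the same effect as multiplying all steps by that number. It therefore suffices to treat

$$\Lambda=\frac1{100K}.$$

We start from $x_0=x_1=J^{-1}T^*(1,1,1)$.

*Step 2. Coordinates.* By (1), $Jx_n=T^*w_n$ for some $w_n=(u_n,h_n,v_n)$. Write

$$N_n=\|x_n\|,\qquad Tx_n=(U_n,H_n,V_n),\qquad B_n=BTx_n,$$

and let $G_n$ be the corresponding value of $G$. For $n\ge1$, introduce

$$\tilde w_n=(\tilde u_n,\tilde h_n,\tilde v_n)=w_n-\lambda_{n-1}(B_n-B_{n-1}).$$

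Then $\tilde w_1=w_1=(1,1,1)$, and (1) becomes

$$w_{n+1}=\tilde w_n-\lambda_nB_n,\qquad\tilde w_{n+1}=\tilde w_n-\lambda_nB_{n+1}.\tag{8}$$

The formula $J^{-1}\xi=\|\xi\|_q^{1-\alpha}[\xi]^\alpha$ gives

$$U_n=N_n^{1-\alpha}F(u_n),\qquad V_n=\frac{N_n^{1-\alpha}}3\sum_{\omega\in\Omega_2}[h_n+\operatorname{Re}(\bar v_n\omega)]^\alpha\omega.\tag{9}$$

We have $|N_{n+1}-N_n|\le6\Lambda(2N_n+N_{n-1})$ and $|B_n|\le4N_n$. Since $24\Lambda\le\varepsilon$, induction yields $0<N_{n-1}\le2N_n$ and

$$|N_{n+1}/N_n-1|\le\varepsilon,\qquad|\tilde w_n-w_n|\le12\Lambda N_n.\tag{10}$$

By (8), the sequence $(\tilde h_n)$ is non-decreasing. The number $h_n$ is the mean of $Jx_n$ on $\Omega_2$. Thus

$$1\le\tilde h_n\le h_{n+1}\le N_{n+1},\qquad N_n\le|u_n|+h_n+|v_n|.\tag{11}$$

Finally, $|U|^2=G(R+H)\le2RG$ and $R\le\sqrt2\|x\|$, so

$$G_n\ge\frac{|U_n|^2}{3N_n}.\tag{12}$$

*Step 3. The oscillation persists.* We prove by induction that $u_n\ne0$ and that $\zeta_n=\tilde u_n/u_n$ satisfies $f(\zeta_n)\ge b$. This holds for $n=1$, since $\zeta_1=1$.

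Assume it holds for $n$, and put

$$\sigma_n=|u_n|/N_n,\qquad\theta=\gamma\lambda_n\sigma_n^{\alpha-1},\qquad r=u_{n+1}/u_n.$$

By (7) and (9),

$$\lambda_n(i+\varepsilon)U_n=\theta(i+\eta)u_n,\qquad|\eta|\le(1+\varepsilon)^2-1\le\delta.$$

So (8) gives $r=\zeta_n-\theta(i+\eta)$. By Lemma 5, $|r|\ge(1+\theta)/4$, and in particular $u_{n+1}\ne0$. Using (10) as well, we find

$$\lambda_n(i+\varepsilon)U_{n+1}=\theta|r|^{\alpha-1}(i+\eta')u_{n+1},\qquad|\eta'|\le(1+\varepsilon)^3-1\le\delta.$$

Since $\tilde u_{n+1}=u_{n+1}+\lambda_n(i+\varepsilon)(U_n-U_{n+1})$, the number $\zeta_{n+1}$ is exactly $\zeta'$ of Lemma 5. This completes the induction.

From $|r|\ge\theta/4$, (7), (9) and (10), we obtain

$$\sigma_{n+1}\ge\frac\gamma8\lambda_n\sigma_n^\alpha,\qquad|U_n|\ge\frac\gamma2N_n\sigma_n^\alpha.\tag{13}$$

*Step 4. Proof of (i).* Let $\lambda_n\le\kappa\lambda_{n-1}$ for all $n\ge1$, and put $s_n=\sigma_n\lambda_{n-1}^{-1/(1-\alpha)}$. By (13),

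$$s_{n+1}\ge c's_n^\alpha,\qquad c'=\frac\gamma8\kappa^{-\alpha/(1-\alpha)}.$$

Hence $s_n\ge\min\{s_1,(c')^{1/(1-\alpha)}\}>0$ for all $n$. Applying (13) again gives

$$|U_{n+1}|\ge c''\lambda_n^{1/(p-2)}N_{n+1}$$

for some $c''>0$. As $U$ vanishes on $S$, we have $\operatorname{dist}(x_{n+1},S)\ge|U_{n+1}|$. This is the first estimate in (i).

By (8), (11) and (12),

$$\tilde h_{n+1}=\tilde h_n+\varepsilon\lambda_nG_{n+1}\ge\tilde h_n\Big(1+\frac{\varepsilon(c'')^2}3\lambda_n^{p/(p-2)}\Big).$$

Since $N_{n+1}\ge\tilde h_n$ and $\tilde h_1=1$, the second estimate follows.

*Step 5. The coordinate $v$ changes slowly.* We first show by induction that

$$Q_n=|\tilde u_n|-2|\tilde v_n|-K\tilde h_n\le0.$$

Clearly $Q_1\le0$. If $\sigma_{n+1}\le1/2$, then $h_{n+1}+|v_{n+1}|\ge N_{n+1}/2$ by (11). Hence (10) gives

$$Q_{n+1}\le|\tilde u_{n+1}|-2\big(\tilde h_{n+1}+|\tilde v_{n+1}|\big)\le\big(-\tfrac12+60\Lambda\big)N_{n+1}\le0.$$

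If $\sigma_{n+1}>1/2$, then $G_{n+1}\ge\gamma^2N_{n+1}/48$ by (12) and (13). In this case (8) gives

$$Q_{n+1}-Q_n\le\lambda_n\big(12N_{n+1}-K\varepsilon G_{n+1}\big)\le0.$$

Combining $Q_n\le0$ with (10) and (11), we get

$$N_n\le(K+1)(h_n+|v_n|)+12\Lambda(2K+1)N_n.$$

The last term is at most $N_n/2$. Therefore

$$N_n\le3K(h_n+|v_n|).\tag{14}$$

Next, for $h>0$ and $v\in\mathbb C$,

$$\Big|\frac13\sum_{\omega\in\Omega_2}[h+\operatorname{Re}(\bar v\omega)]^\alpha\omega\Big|\le3(h+|v|)^{\alpha-1}|v|.$$

Indeed, if $|v|\ge h/2$, bound each summand by $(h+|v|)^\alpha$. If $|v|<h/2$, subtract $h^\alpha\sum\omega=0$ and use the mean value theorem, which gives the bound $(h/2)^{\alpha-1}|v|$.

It now follows from (9) and (14) that $|V_n|\le9K|v_n|$, so $\Lambda|V_n|\le|v_n|/10$. Consequently,

$$|v_{n+1}-v_n|\le\frac{2|v_n|+|v_{n-1}|}{10},\qquad|\tilde v_n-v_n|\le\frac{|v_n|+|v_{n-1}|}{10}.$$

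Starting from $v_0=v_1=1$, induction gives

$$|v_{n+1}-v_n|\le\tfrac12|v_n|,\qquad|\tilde v_n-v_n|\le\tfrac12|v_n|.\tag{15}$$

In particular, $v_n\ne0$ for all $n$.

*Step 6. Proof of (ii).* In this step the constants in $O(\cdot)$ depend only on $p$, and a dot denotes the Euclidean inner product on $\mathbb C$. Define

$$\psi(y)=\frac1{3q}\sum_{\omega\in\Omega_2}\big(|1+\operatorname{Re}(\bar y\omega)|^q-1\big),\qquad W(h,v)=h^2\psi(v/h).$$

For $|y|<1$, the function $\psi$ is smooth and has a positive definite Hessian. Also $\psi(0)=0$ and $\nabla\psi(0)=0$. On the set $h\ge1$, $|v|\le3/4$, the function $W$ therefore lies between two positive multiples of $|v|^2$. On the same set, with $y=v/h$,

$$\partial_hW=h\big(2\psi(y)-\nabla\psi(y)\cdot y\big)=O(h|y|^3)=O(|v|^2h^{-2}),\tag{16}$$

because the quadratic terms cancel. Put $W_n=W(\tilde h_n,\tilde v_n)$.

Suppose that $|v_n|\le1/4$. By (15), the moduli of $v_n,\tilde v_n,v_{n+1},\tilde v_{n+1}$ are comparable and at most $3/4$. By (8), (10) and (14),

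$$h_{n+1}-\tilde h_n=O(\lambda_nh_{n+1}),\qquad v_{n+1}-\tilde v_n=O(\lambda_n|v_n|).$$

Hence

$$\tilde h_n\Big|\frac{\tilde v_n}{\tilde h_n}-\frac{v_{n+1}}{h_{n+1}}\Big|=O(\lambda_n|v_n|).$$

By (9), $V_{n+1}$ is a positive multiple of $\nabla\psi(v_{n+1}/h_{n+1})$, so this gradient is orthogonal to $iV_{n+1}$. Since $\tilde v_{n+1}=\tilde v_n-i\lambda_nV_{n+1}$, convexity of $\psi$ gives

$$W(\tilde h_n,\tilde v_{n+1})-W_n\ge-\lambda_n\tilde h_n\Big(\nabla\psi\Big(\frac{\tilde v_n}{\tilde h_n}\Big)-\nabla\psi\Big(\frac{v_{n+1}}{h_{n+1}}\Big)\Big)\cdot iV_{n+1}.$$

The right side is $O(\lambda_n^2|v_n|^2)$. Using (16) to replace $\tilde h_n$ by $\tilde h_{n+1}$, we obtain a constant $K'$ such that, whenever $|v_n|\le1/4$,

$$W_{n+1}\ge(1-\xi_n)W_n,\qquad\xi_n=K'\big(\lambda_n^2+\tilde h_n^{-1}-\tilde h_{n+1}^{-1}\big)\ge0.\tag{17}$$

Now assume $\sum\lambda_n^2<\infty$, and choose $n_0$ with $\sum_{n\ge n_0}\xi_n\le1/2$. Let $n\ge n_0$ and $|v_n|\le1/4$. Take the least $m\ge n_0$ such that $|v_j|\le1/4$ for all $m\le j\le n$. By (17), $W_n\ge W_m/2$. Either $m=n_0$, or $|v_m|\ge1/8$ by (15). It follows that $\inf_n|v_n|>0$.

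For $z\in S$, the equality $V=0$ means that $z$ is constant on the three-point set $\Omega_2$. Then $Jz$ is constant there too. By Remark 1,

$$\frac{|v_n|}2=\Big|\int_{\Omega_2}(Jx_n-Jz)(\omega)\,\omega\Big|\le\mu\|x_n-z\|.$$

This proves (ii).

*Step 7. Larger spaces.* In an $L_p$-space of dimension at least $d(p)$, choose $d(p)$ disjointly supported unit vectors $e_j$. Their span is isometric to $\ell_p^{d(p)}$, and $J$ maps it onto the span of the $Je_j$. The map $Px=\sum_j\langle Je_j,x\rangle e_j$ is a projection of norm one. The operator $P^*AP$ is monotone and Lipschitz, generates the same iterates, and has solution set $P^{-1}(S)$. The distances from the iterates to the solution set are unchanged. ■

**Corollary 1.** Let $p>2$, $d\ge d(p)$, and let $(\lambda_n)$ be regular. The following are equivalent:

- for every solvable monotone Lipschitz variational inequality in $\ell_p^d$ and all starting points, Algorithm 1 converges to a solution;
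- the same holds for pseudo-monotone Lipschitz operators;
- the steps satisfy (2).

**Proof.** In finite dimensions, Lipschitz operators are sequentially weakly continuous. So the third statement implies the second by Theorem 2, and the second implies the first. The first implies the third by Theorem 3 with $\Lambda=\sup_n\lambda_n$. ■

**Remark 2.** For $\lambda_n=(n+1)^{-s}$ with $s\ge0$, condition (2) reads $1-2/p<s\le1/2$. The choice $s=1/2$ serves all $p\in(2,4)$ and requires no knowledge of $L$.

**Corollary 2.** Consider the problem and the starting point of Theorem 3.

(a) For rule (4) with any $\tau>0$ and $\lambda_0,\lambda_1\in(0,\Lambda]$, the distance $\operatorname{dist}(x_n,S)$ grows at least exponentially.

(b) If $p\ge4$, then for every regular sequence of steps in $(0,\Lambda]$, no subsequence of $(x_n)$ converges weakly to a solution.

(c) If $p>4$, then for every such sequence, $\operatorname{dist}(x_n,S)$ is unbounded or bounded away from zero.

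**Proof.** Part (a) follows from (i), since the steps (4) are regular and bounded away from zero.

For (b), if $\sum\lambda_n^2<\infty$, use (ii) and the fact that the iterates lie in a finite-dimensional subspace. Otherwise $\sum\lambda_n^{p/(p-2)}=\infty$, because $p/(p-2)\le2$ and the steps are bounded. Then $\|x_n\|\to\infty$ by (i).

For (c), suppose that the distances are bounded, and let $\pi_n$ denote the product in (i). Then $\lambda_n^{1/(p-2)}=O(1/\pi_n)$, so

$$\lambda_n^2=\lambda_n^{p/(p-2)}\lambda_n^{(p-4)/(p-2)}=O\big((\pi_{n+1}-\pi_n)\pi_n^{3-p}\big).$$

The ratios $\pi_{n+1}/\pi_n$ are bounded, and $\int_1^\infty t^{3-p}\,dt<\infty$. Hence $\sum\lambda_n^2<\infty$, and (ii) applies. ■

## 7. Conclusions

For the adaptive algorithm of [7], 2-uniform convexity cannot be weakened to uniform convexity. In $\ell_p^d$ with $p>2$ and $d\ge d(p)$, condition (2) describes all regular step sequences that guarantee convergence. Diminishing steps therefore repair the method for $p<4$. For $p\ge4$, a single problem defeats every regular sequence below a prescribed bound.

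Three questions are not settled here. In infinite dimensions and without compactness, Theorem 2 gives only a weakly convergent subsequence, and we do not know whether (2) gives weak convergence of the whole sequence in $\ell_p$. The lower bound (i) uses bounded ratios, so it does not exclude steps that increase by arbitrarily large factors. Finally, the solution set in Theorem 3 is unbounded, and we have not determined whether the threshold remains $p=4$ for problems with a unique solution.
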